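\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}

\title{\large\bf The S-Lemma Beyond Affine Manifolds:\\ A Characterization of Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The S-lemma is known to hold for all pairs of continuous quadratic functions on any affine manifold. We prove that in a real Hilbert space no other closed set has this property, and that this characterizes Hilbert space up to isomorphism: every other real Banach space contains a sequence with the property whose norms tend to infinity. In $L_p$, $2<p<\infty$, we find exactly how fast such a sequence can grow. We also prove that, for a continuous quadratic function $q$ taking both signs, the set $\{q\le0\}$ has the property exactly when $q$ is not a difference of two continuous convex quadratic functions. On $\ell_p$, $1\le p<2$, we obtain an S-lemma with any finite number of explicit additional constraints, in which the objective and one constraint remain arbitrary, subject to Slater's condition.
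\end{abstract}

\section{Introduction}

Since Dines \cite{Dines} showed that two real quadratic forms have a convex joint range, hidden convexity has been a standard route to the S-lemma and to strong duality in nonconvex quadratic programming (see \cite{Polyak}, \cite{PT}, \cite{TT}, \cite{FO}). On Hilbert space, the joint range of two inhomogeneous quadratic functions was studied in \cite{BS} and \cite{CFM}, assuming a positive definite combination of their quadratic parts. Nguyen dispensed with that assumption by adding a cone to the range, extending finite-dimensional results of \cite{TT} and \cite{FO}.

\begin{theorem}[\cite{Nguyen}]\label{source}
Let $\cM$ be an affine manifold in a real Hilbert space, let $F=(f,g)$ be a pair of quadratic functions, and let $\Lambda\subset\R^2$ be the convex cone generated by two linearly independent vectors. Then $F(\cM)+\Lambda$ is convex. Consequently, when $g$ is negative somewhere on $\cM$, each of the following conditions implies the other.
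\begin{itemize}
\item[\rm(i)] No $x\in\cM$ satisfies $f(x)<0$ and $g(x)\le0$.
\item[\rm(ii)] For some $\lambda\ge0$, the function $f+\lambda g$ is nonnegative on $\cM$.
\end{itemize}
\end{theorem}

In this paper we ask whether the affine manifold can be replaced by other sets, and whether further functions can be added. All quadratic functions will be continuous. Since $F$ is arbitrary, a linear change of coordinates lets us fix $\Lambda=\R^2_+$. We call a nonempty subset $\cM$ of a real Banach space $X$
\begin{itemize}
\item a \emph{Dines set} if $F(\cM)+\Lambda$ is convex for every quadratic map $F:X\to\R^2$;
\item an \emph{S-set} if (i) and (ii) are equivalent for all quadratic $f,g$ such that $g$ is negative somewhere on $\cM$.
\end{itemize}
Applying Theorem \ref{source} to the line through two given points shows that affine manifolds are Dines sets, and hence S-sets, in every Banach space. So the inner product is not needed for the theorem to be true. We show that it is exactly what makes the S-lemma in the theorem optimal.

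In a Hilbert space, the S-sets are the sets with affine closure, and the Dines sets are the convex sets with affine closure (Theorems \ref{hilbert} and \ref{dines}). In every Banach space not isomorphic to a Hilbert space, some sequence with $\|x_n\|\to\infty$ is an S-set (Theorem \ref{char}). In an infinite-dimensional $L_p$ with $2<p<\infty$, such a sequence can have prescribed norms $R_n\to\infty$ if and only if
\[
\sum_n R_n^{-2p/(p-2)}=\infty
\]
(Theorem \ref{growth}). In $\ell_p$ with $1\le p<\infty$ and $p\ne2$, even a discrete additive subgroup can be an S-set (Theorem \ref{lattice}).

As for the number of functions, Theorem \ref{extra} identifies the quadratic functions that can be appended to every pair $(f,g)$ while the range, plus $\Lambda$ in the first two coordinates, keeps a convex closure. On a Hilbert space only constants qualify. On $\ell_p$ with $1\le p<2$, arbitrarily many independent functions do, and they give an S-lemma with many constraints (Corollary \ref{many} and Example \ref{hadamard}).

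Earlier results for three or more functions place conditions on the whole family. This is so in $\R^n$ (see \cite{Polyak} and the recent papers \cite{Huy}, \cite{HN}), and in the Hilbert space theorems of Megretski and Treil \cite{MT} and Matveev \cite{Matveev}. From the last two we borrow the idea of adding a vector that has negligible cross terms with a given one.

Our other tools come from Banach space theory. They are Kwapie\'n's theorem \cite{Kwapien}, the differences of nonnegative forms studied by Kalton, Konyagin and Vesel\'y \cite{KKV}, and the link between definite forms and injections into Hilbert space used in \cite{ABRZ}. Lemma \ref{small} is in the spirit of work on separating polynomials \cite{FPWZ}. Theorems \ref{growth} and \ref{lattice} are modelled on results for linear functionals, namely those of Kadets \cite{Kadets} and Shkarin \cite{Shkarin} on weak closures of divergent sequences, and of Sidney \cite{Sidney} on weakly dense subgroups. Those linear phenomena occur in Hilbert space, whereas their quadratic counterparts do not.

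\section{Preliminaries}

Throughout, $X$ is a real Banach space and $\cH$ is a real Hilbert space. A \emph{quadratic form} is a function $A(x)=B(x,x)$, where $B$ is bounded, symmetric and bilinear, and we put $\|A\|=\|B\|$. A \emph{quadratic function} $f$ is the sum of a quadratic form $f_0$ and a continuous affine function. Thus every quadratic map $G:X\to\R^N$, with homogeneous quadratic part $G_0$, satisfies
\begin{equation}\label{taylor}
G(z+y)=G(z)+G'(z)y+G_0(y).
\end{equation}

We say that $\cM$ is \emph{quadratically dense} in a set $\cN\supset\cM$ if $F(\cM)$ is dense in $F(\cN)$ for every quadratic map $F:X\to\R^2$. Norm density implies quadratic density. Given $F=(f,g)$ and $z\in X$, put
\[
\omega(y)=|f_0(y)|+|g_0(y)|+(f'(z)y)^2+(g'(z)y)^2 .
\]
This is the sum of the absolute values of four quadratic forms, and by \eqref{taylor},
\begin{equation}\label{omega}
\omega(y_k)\to0\quad\Longrightarrow\quad F(z+y_k)\to F(z).
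\end{equation}

For $y_1,\dots,y_n\in X$ we write $S=\sum_j\varepsilon_jy_j$, where the $\varepsilon_j$ are independent uniform random signs. We use the following classical result.

\begin{proposition}[\cite{Kwapien}]\label{kwapien}
The space $X$ is isomorphic to a Hilbert space if and only if there is $C>0$ such that every finite family in $X$ satisfies
\[
C^{-1}\sum_j\|y_j\|^2\le\E\|S\|^2\le C\sum_j\|y_j\|^2 .
\]
\end{proposition}

The three lemmas below are routine, and we include their short proofs.

\begin{lemma}\label{basic}
A nonempty set $\cM\subset X$ is an S-set if and only if $F(\cM)+\inte\Lambda$ is convex for every quadratic map $F:X\to\R^2$. Moreover:
\begin{itemize}
\item[\rm(a)] if $\cl(F(\cM)+\Lambda)$ is convex for every such $F$, then $\cM$ is an S-set;
\item[\rm(b)] if $\cM$ is quadratically dense in $\cN$, then $\cM$ is an S-set if and only if $\cN$ is;
\item[\rm(c)] the image of an S-set under a bounded linear map is an S-set.
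\end{itemize}
\end{lemma}

\begin{proof}
Put $U=F(\cM)+\inte\Lambda$. Suppose that $U$ is convex and that (i) holds. Then $0\notin U$, and separation gives $(\mu,\nu)\in\Lambda\setminus\{0\}$ with $\mu f+\nu g\ge0$ on $\cM$. If $g$ is negative somewhere on $\cM$, then $\mu>0$, and (ii) follows. The implication from (ii) to (i) always holds.

Conversely, let $\cM$ be an S-set, and suppose that $U$ is not convex. After adding a constant to $F$, we have $0\in\conv U\setminus U$. Hence some convex combination of points of $F(\cM)$ has first coordinate below $0$ and second coordinate below $-\eta$, for some $\eta>0$. So $g+\eta$ is negative somewhere on $\cM$, and the pair $(f,g+\eta)$ violates (ii). It satisfies (i) because $0\notin U$. This is a contradiction.

Statements (a) and (b) follow from $U=\cl(F(\cM)+\Lambda)+\inte\Lambda$. Statement (c) holds because the composition of a quadratic map with a bounded linear map is quadratic.
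\end{proof}

Following \cite{KKV}, we call a quadratic function $f$ \emph{$\delta$-semidefinite} if $f_0$ is a difference of two nonnegative quadratic forms. Equivalently, $f$ is a difference of two convex quadratic functions. These functions form a linear space. On $\cH$ every quadratic function belongs to it, since $f_0+\|f_0\|\,\|\cdot\|^2\ge0$.

\begin{lemma}\label{delta}
\leavevmode
\begin{itemize}
\item[\rm(a)] Every nonnegative quadratic form on $X$ equals $\|Tx\|^2$ for a bounded linear map $T$ with dense range in a Hilbert space.
\item[\rm(b)] Finitely many $\delta$-semidefinite functions $h_i$ can be written as $\tilde h_i\circ T$, with a single such map $T:X\to\cH$ and quadratic functions $\tilde h_i$ on $\cH$.
\item[\rm(c)] A quadratic form that is nonnegative on a closed subspace of finite codimension is $\delta$-semidefinite.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), factor out the null space of the form and take the completion.

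For (b), write $h_i=A_i-A_i'+\varphi_i+c_i$ with $A_i,A_i'\ge0$ and $\varphi_i\in X^*$, and apply (a) to $\sum_i(A_i+A_i'+\varphi_i^2)$. By the Cauchy--Schwarz inequality, the functionals $\varphi_i$ and the bilinear forms of $A_i,A_i'$ are bounded for the seminorm $\|Tx\|$. They therefore pass to $\cH$.

For (c), let $A(x)=B(x,x)$ be the form and let $P$ be a bounded projection onto the subspace. Then $A(x)=A(Px)+B(x-Px,x+Px)$. The first term is nonnegative. The second is a finite sum of products of two bounded functionals, and each such product is a difference of two squares.
\end{proof}

\begin{lemma}\label{signs}
For every quadratic form $A$ and all $y_1,\dots,y_n\in X$,
\begin{align}
\sum_j|A(y_j)|&\le\|A\|\,\E\|S\|^2,\label{diag}\\
\E|A(S)|&\le2\|A\|\sum_j\|y_j\|^2.\label{chaos}
\end{align}
\end{lemma}

\begin{proof}
Choose signs $\sigma_j$ with $\sigma_jA(y_j)=|A(y_j)|$. The sum $S'=\sum_j\sigma_j\varepsilon_jy_j$ has the same distribution as $S$, and $\E B(S,S')=\sum_j|A(y_j)|$. The Cauchy--Schwarz inequality gives \eqref{diag}. Inequality \eqref{chaos} follows from
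\[
\E A(S)^2=\Big(\sum_jA(y_j)\Big)^2+2\sum_{i\ne j}B(y_i,y_j)^2
\le3\|A\|^2\Big(\sum_j\|y_j\|^2\Big)^2.\qedhere
\]
\end{proof}

\section{The main results}

We treat the domain first and the number of functions afterwards. All our obstructions to the S-lemma come from the Hilbert space case, through Lemma \ref{basic}(c).

\begin{theorem}\label{hilbert}
A nonempty set $\cM\subset\cH$ is an S-set if and only if its closure is an affine manifold.
\end{theorem}

\begin{proof}
By Lemma \ref{basic}(b) we may assume that $\cM$ is closed. Sufficiency is then Theorem \ref{source}.

Suppose that $\cM$ is not affine. Then the line $L$ through some two points $a,b\in\cM$ contains a point $c\notin\cM$. Let $e$ be a unit vector along $L$, and put
\[
t(x)=\langle x-c,e\rangle,\qquad d(x)=\|x-c\|^2-t(x)^2 .
\]
Thus $d$ is the squared distance to $L$, and $t(a),t(b)$ are distinct and nonzero. Put $v=1+\kappa t$, where $\kappa=0$ if $t(a)t(b)<0$, and $\kappa=-2/(t(a)+t(b))$ otherwise. In both cases the product $tv$ has nonzero values of opposite signs at $a$ and $b$. For $\eta>0$ with $\eta|\kappa|\le1/2$, define
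\[
f=d-\eta v^2+tv,\qquad g=d-\eta v^2-tv .
\]

At a point where $f<0$ and $g<0$ we have $d+|tv|<\eta v^2$. This gives $|t|<\eta|v|\le\eta+|t|/2$, and hence $|t|<2\eta$, $|v|\le2$ and $d<4\eta$. The squared distance from such a point to $c$ is less than $4\eta+4\eta^2$. For small $\eta$ the point cannot lie in the closed set $\cM$. Therefore $0\notin F(\cM)+\inte\Lambda$.

On the other hand, $f+g=-2\eta v^2<0$ at $a$ and at $b$, while $f-g=2tv$ has opposite signs there. So the segment $[F(a),F(b)]$ contains a point $(s,s)$ with $s<0$, and $0\in\conv(F(\cM)+\inte\Lambda)$. By Lemma \ref{basic}, $\cM$ is not an S-set.
\end{proof}

\begin{corollary}\label{sandwich}
Let $h$ be a $\delta$-semidefinite function on $X$ that takes both signs. Then no set $\cM$ with $\{h<0\}\subset\cM\subset\{h\le0\}$ is an S-set.
\end{corollary}

\begin{proof}
Write $h=\tilde h\circ T$ as in Lemma \ref{delta}(b). Since $T$ has dense range, $\cl T(\cM)$ contains the nonempty open set $\{\tilde h<0\}$. It misses the nonempty set $\{\tilde h>0\}$, so it is not affine. Apply Theorem \ref{hilbert} and Lemma \ref{basic}(c).
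\end{proof}

The proof of Theorem \ref{hilbert} confines the solutions of two strict quadratic inequalities to a small ball. The next lemma prevents this in all other Banach spaces.

\begin{lemma}\label{small}
Suppose that $X$ is not isomorphic to a Hilbert space, and let $\eta>0$. There is a finite set $E(\eta)$ of unit vectors such that, for any finitely many quadratic forms $A_i$, some $y\in E(\eta)$ satisfies
\[
\sum_i|A_i(y)|\le\eta\sum_i\|A_i\| .
\]
\end{lemma}

\begin{proof}
By Proposition \ref{kwapien}, there are nonzero vectors $y_1,\dots,y_n$ for which one of the following cases occurs. Given the forms, write $K=\sum_i\|A_i\|$.

\noindent{\bf Case 1:} $\E\|S\|^2\le\eta\sum_j\|y_j\|^2$. By \eqref{diag},
\[
\sum_j\sum_i|A_i(y_j)|\le\eta K\sum_j\|y_j\|^2 .
\]
Hence $\sum_i|A_i(y_j)|\le\eta K\|y_j\|^2$ for some $j$. Take for $E(\eta)$ the normalized vectors $y_j$.

\noindent{\bf Case 2:} $2\sum_j\|y_j\|^2\le\eta\,\E\|S\|^2$. By \eqref{chaos}, $\E\sum_i|A_i(S)|\le\eta K\,\E\|S\|^2$. Hence some nonzero value of $S$ satisfies $\sum_i|A_i(S)|\le\eta K\|S\|^2$. Take for $E(\eta)$ the normalized nonzero values of $S$.
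\end{proof}

\begin{theorem}\label{char}
For a real Banach space $X$, the following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] $X$ is not isomorphic to a Hilbert space.
\item[\rm(b)] $X$ contains an S-set $\{x_n:n\ge1\}$ with $\|x_n\|\to\infty$.
\item[\rm(c)] $X$ contains a closed S-set that is not an affine manifold.
\end{itemize}
When they hold, the complement of every bounded set is quadratically dense in $X$, and hence is an S-set.
\end{theorem}

\begin{proof}
A set as in (b) is closed and countably infinite, so (b) implies (c). Theorem \ref{hilbert} and Lemma \ref{basic}(c) show that (c) implies (a).

Assume (a), and put $E_k=E(k^{-3})$. Given $F$ and $z$, Lemma \ref{small} provides $y_k\in E_k$ with $\omega(ky_k)=k^2\omega(y_k)=O(1/k)$. By \eqref{omega},
\begin{equation}\label{far}
F(z+ky_k)\to F(z).
\end{equation}
This proves the last assertion of the theorem.

Let $Y$ be the closed linear span of $\bigcup_kE_k$. It is separable, so it has a dense sequence $(z_j)$. Define
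\[
\cM=\bigcup_{k\ge1}\{z_j+ky:\ j\le k,\ \|z_j\|\le k/2,\ y\in E_k\}.
\]
The $k$th set is finite, is nonempty for large $k$, and consists of vectors of norm at least $k/2$. Thus $\cM$ is a sequence with norms tending to infinity. By \eqref{far}, $\cl F(\cM)$ contains every $F(z_j)$, and hence contains $F(Y)$. So $\cM$ is quadratically dense in the subspace $Y$, and Lemma \ref{basic}(b) gives (b).
\end{proof}

The convexity assertion of Theorem \ref{source} is optimal in a larger class of spaces. We say that $X$ \emph{injects into a Hilbert space} if there is an injective bounded linear map $T:X\to\cH$. All Hilbert spaces and all separable Banach spaces do. The space $c_0(I)$ with $I$ uncountable does not, since \eqref{diag} gives $\sum_{i\in I}\|Te_i\|^2\le\|T\|^2$.

\begin{theorem}\label{dines}
If $X$ injects into a Hilbert space, then its Dines sets are exactly the nonempty convex sets with affine closure. Otherwise $\{x:\|x\|\ge1\}$ is a Dines set. In particular, all closed Dines sets in $X$ are affine if and only if $X$ injects into a Hilbert space.
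\end{theorem}

\begin{proof}
We first give a sufficient condition, valid in any $X$. Let $\cM$ be quadratically dense in an affine manifold $\cN$. Suppose that $\cM\cap\{h=0\}$ is connected or empty whenever $h$ is a quadratic function that is nonnegative on $\cN$. We claim that $\cM$ is a Dines set.

It suffices to show that $w\in F(\cM)+\Lambda$ whenever $w=\theta F(a)+(1-\theta)F(b)$ with $a,b\in\cM$ and $0<\theta<1$. The point $w$ lies in the convex set $C=F(\cN)+\Lambda$, and
\[
\inte C=F(\cN)+\inte\Lambda=F(\cM)+\inte\Lambda .
\]
So we may assume that $w$ is a boundary point of $C$. Then $h=\mu\cdot(F-w)$ is nonnegative on $\cN$ for some $\mu\ne0$, and it must vanish at $a$ and $b$. The set $F(\cM\cap\{h=0\})$ is a connected subset of a line, and it contains $F(a)$ and $F(b)$. Hence it contains $w$, which proves the claim.

\noindent{\bf Case 1:} There is an injection $T:X\to\cH$. A convex set with affine closure $\cN$ satisfies the condition above, because a quadratic function that is nonnegative on $\cN$ is convex there.

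Conversely, let $\cM$ be a Dines set and let $L$ be a line. The function $d(x)=\operatorname{dist}(Tx,T(L))^2$ is quadratic and vanishes exactly on $L$. Take $\varphi\in X^*$ nonconstant on $L$, and put $F=(d+\varphi,d-\varphi)$. The convex set $F(\cM)+\Lambda$ meets the line $w_1+w_2=0$ in
\[
\{(\varphi(x),-\varphi(x)):x\in\cM\cap L\}.
\]
Thus $\cM\cap L$ is convex for every $L$, and so $\cM$ is convex.

Suppose that a point $z$ of the affine hull of $\cM$ lies outside $\cl\cM$. Then $\psi(z)>\sup\psi(\cM)$ for some $\psi\in X^*$. The set $\psi(\cM)$ is bounded above and is not a single point, so its closure is not affine. But it is an S-set in $\R$ by Lemma \ref{basic}(a) and (c), contrary to Theorem \ref{hilbert}. Hence $\cl\cM$ is affine.

\noindent{\bf Case 2:} There is no injection. Then $X$ is not isomorphic to a Hilbert space, and $\cM=\{\|x\|\ge1\}$ is quadratically dense in $X$ by Theorem \ref{char}. Let $h\ge0$ be quadratic on $X$, with $h(z)=0$. Then $h'(z)=0$ and $h_0\ge0$, so $\{h=0\}=z+Z$, where $Z$ is the null space of $h_0$.

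If $Z$ were finite-dimensional, adding finitely many squares of functionals to $h_0$ would give a form vanishing only at $0$. Lemma \ref{delta}(a) would then give an injection. So $Z$ is infinite-dimensional. The set $\cM\cap(z+Z)$ is the complement in $z+Z$ of a bounded convex set. Each of its points is the origin of a ray that avoids the convex set, and large spheres in $z+Z$ are connected. Hence $\cM\cap(z+Z)$ is connected, and the claim applies.
\end{proof}

\begin{remark}
In finite dimension, Theorem \ref{dines} leaves only the affine manifolds. In infinite dimension it strictly extends Theorem \ref{source}. For example, $\{u\in C[0,1]:0\le u(0)\le1\}$ is a Dines set in $L_2[0,1]$.
\end{remark}

We next determine how sparse the sequence in Theorem \ref{char} can be.

\begin{theorem}\label{growth}
Let $R_n>0$ and $R_n\to\infty$.
\begin{itemize}
\item[\rm(a)] Let $2<p<\infty$ and $r=2p/(p-2)$. An infinite-dimensional space $L_p(\mu)$ contains an S-set $\{x_n:n\ge1\}$ with $\|x_n\|=R_n$ if and only if $\sum_nR_n^{-r}=\infty$.
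\item[\rm(b)] In any Banach space, the existence of such an S-set implies $\sum_nR_n^{-2}=\infty$. In $c_0$ this condition is also sufficient.
\end{itemize}
\end{theorem}

\begin{proof}
In (b), put $r=2$.

\emph{Necessity.} Suppose that $\|x_n\|=R_n$ and $\sum_nR_n^{-r}<\infty$. Choose $a_n>0$ with $\sum_na_n^r<\infty$ and $a_nR_n\to\infty$, and put $u_n=x_n/R_n$. We construct a nonnegative quadratic form $A$ with $A(u_n)\ge a_n^2$ for all $n$.

In (b), take $A=\sum_na_n^2\varphi_n^2$, where $\|\varphi_n\|=\varphi_n(u_n)=1$. In (a), take
\[
A(x)=\int wx^2\,d\mu,\qquad w=\Big(\sum_na_n^r|u_n|^p\Big)^{2/r}.
\]
This form is bounded, since $w\in L_{r/2}(\mu)$ and $r/2$ is conjugate to $p/2$. Also $w\ge a_n^2|u_n|^{p-2}$, which gives $A(u_n)\ge a_n^2$.

Write $A(x)=\|Tx\|^2$. Then $\|Tx_n\|\ge a_nR_n\to\infty$, so $\{Tx_n\}$ is a closed, countably infinite subset of a Hilbert space. By Theorem \ref{hilbert} and Lemma \ref{basic}(c), $\{x_n\}$ is not an S-set.

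\emph{Sufficiency.} Since $L_p(\mu)$ contains $\ell_p$ isometrically, we may take $X=\ell_p$ or $X=c_0$, with unit vectors $e_n$. For a quadratic form $A$, inequality \eqref{diag} gives
\[
\sum_nc_n^2|A(e_n)|\le\|A\|\,\|c\|_X^2
\]
for all finitely supported $c$. By duality, $(A(e_n))_n\in\ell_{r/2}$. This estimate is known; see \cite{Zalduendo}.

Let $(z_j)$ be a dense sequence of finitely supported vectors. Partition the positive integers into sets $I_1,I_2,\dots$ such that $\sum_{n\in I_j}R_n^{-r}=\infty$ for each $j$. To do so, cut the series into finite blocks with sum at least $1$, and give infinitely many blocks to each $I_j$.

All but finitely many $n\in I_j$ lie beyond the support of $z_j$ and satisfy $R_n>\|z_j\|$. For these $n$, put
\[
x_n=z_j+t_ne_n,
\]
where $t_n\in(0,R_n]$ is chosen so that $\|x_n\|=R_n$. For the other $n\in I_j$, put $x_n=R_ne_n$.

Fix $F$ and $j$, and form $\omega$ at $z=z_j$. Then $\sum_n\omega(e_n)^{r/2}<\infty$. Since $\sum_{n\in I_j}R_n^{-r}$ diverges, $R_n^2\omega(e_n)\to0$ along a subsequence of $I_j$. By \eqref{omega}, $F(x_n)\to F(z_j)$ along that subsequence. So $\{x_n\}$ is quadratically dense in $X$, and it is an S-set.
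\end{proof}

For the remaining examples, divide the coordinates of $\ell_p$ into consecutive blocks of lengths $2^k$, $k\ge1$, and write $x^{(k)}$ for the $k$th block of $x$. Let $p'$ be conjugate to $p$. Let $W_k$ be the $k$th tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is symmetric, has entries $\pm1$, and satisfies $W_k^2=2^kI$.

\begin{theorem}\label{lattice}
Let $1\le p<\infty$ and $p\ne2$. There is an additive subgroup $\Gamma\subset\ell_p$ that is quadratically dense in $\ell_p$ and whose nonzero elements have norm at least $1$. In particular, $\Gamma$ is an S-set.
\end{theorem}

\begin{proof}
In block $k$, of length $n=2^k$, we choose vectors $y_{k,1},\dots,y_{k,n}$ with biorthogonal functionals of norm $1$ supported on that block, such that
\begin{equation}\label{average}
\frac1n\sum_i|A(y_{k,i})|\to0\quad(k\to\infty)
\end{equation}
for every quadratic form $A$.

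\noindent{\bf Case 1:} $p>2$. Take the unit vectors of the block. By \eqref{diag}, the average is at most $n^{2/p-1}\|A\|$.

\noindent{\bf Case 2:} $p<2$. Let $w_i$ be the rows of $W_k$. Take $y_{k,i}=n^{-1/p}w_i$, with functionals $n^{-1/p'}w_i$. Each row of the matrix of $A$ on this block has $\ell_{p'}$-norm at most $\|A\|$. So the Frobenius norm of that matrix is at most $n^{1/p}\|A\|$. As the vectors $w_i/\sqrt n$ are orthonormal,
\[
\frac1n\sum_i|A(y_{k,i})|
\le n^{1-2/p}\Big(\frac1n\sum_iA(w_i/\sqrt n)^2\Big)^{1/2}
\le n^{1/2-1/p}\|A\| .
\]

In both cases \eqref{average} holds. Now choose $z_k$ supported on the blocks preceding block $k$, so that each finitely supported rational vector occurs infinitely often among the $z_k$. Let $\Gamma$ be generated by all the vectors $z_k+y_{k,i}$. By \eqref{average} and \eqref{omega}, $\cl F(\Gamma)$ contains $F(z)$ for each finitely supported rational $z$. So $\Gamma$ is quadratically dense in $\ell_p$.

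In a nontrivial integer combination of the generators, pick $(k,i)$ with a nonzero coefficient and with $k$ maximal. The functional associated with $y_{k,i}$ maps the combination to that coefficient. Hence the combination has norm at least $1$.
\end{proof}

We now turn to the number of functions. The key fact is that the closure of a joint range is restricted only by the $\delta$-semidefinite combinations of its components.

\begin{lemma}\label{free}
Let $G:X\to\R^N$ be a quadratic map, and let
\[
\Delta=\{\lambda\in\R^N:\lambda\cdot G\text{ is $\delta$-semidefinite}\}.
\]
Then $G(X)+\Delta^\perp\subset\cl G(X)$.
\end{lemma}

\begin{proof}
Let $Y$ range over the closed subspaces of finite codimension in $X$. Define the closed cones
\[
C_Y=\cl G_0(Y),\qquad K=\bigcap_YC_Y .
\]
For $z\in X$, the subspace $\ker G'(z)$ has finite codimension, and $G(z+y)=G(z)+G_0(y)$ for $y$ in it. Therefore
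\begin{equation}\label{absorb}
G(X)+K\subset\cl G(X).
\end{equation}
The same argument for $G_0$, with $z\in Y$ and $y\in Y\cap\ker G_0'(z)$, gives $C_Y+K\subset C_Y$. Hence $K+K\subset K$, so $K$ is convex. Put $L=K\cap(-K)$. By \eqref{absorb}, it is enough to prove that $L^\perp\subset\Delta$.

The closed convex cone $K\cap L^\perp$ contains no line. So the vectors $\lambda\in L^\perp$ that are strictly positive on $(K\cap L^\perp)\setminus\{0\}$ form a nonempty open subset of $L^\perp$, and they span $L^\perp$. Fix one of them. The compact sets
\[
\{v\in C_Y\cap L^\perp:\ |v|=1,\ \lambda\cdot v\le0\}
\]
form a downward directed family with empty intersection. Thus one of them is empty.

For the corresponding $Y$, the functional $\lambda$ is nonnegative on $C_Y\cap L^\perp$. Since $C_Y+L=C_Y$ and $\lambda\perp L$, it is nonnegative on all of $C_Y$. This means that $\lambda\cdot G_0\ge0$ on $Y$. By Lemma \ref{delta}(c), $\lambda\in\Delta$. As $\Delta$ is a subspace, we obtain $L^\perp\subset\Delta$.
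\end{proof}

\begin{theorem}\label{extra}
Let $q=(q_1,\dots,q_m)$ be a quadratic map on $X$ such that $1,q_1,\dots,q_m$ are linearly independent. The following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] No combination $\lambda\cdot q$ with $\lambda\ne0$ is $\delta$-semidefinite.
\item[\rm(b)] For all quadratic functions $f,g$ on $X$, the set
\[
(f,g,q)(X)+(\Lambda\times\{0\})\subset\R^{m+2}
\]
has convex closure.
\end{itemize}
When they hold, $\{x:q_1(x)\le0,\dots,q_m(x)\le0\}$ is an S-set.
\end{theorem}

\begin{proof}
Write $F=(f,g)$, $G=(f,g,q)$ and $D=G(X)+(\Lambda\times\{0\})$.

Assume (a). The subspace $\Delta$ of Lemma \ref{free} meets $\{0\}\times\R^m$ only at $0$, so it is the graph of a linear map defined on a subspace of $\R^2$. Extending that map to $\R^2$, we find $a,b\in\R^m$ such that $\Delta$ lies in the span of $(1,0,a)$ and $(0,1,b)$. Hence
\begin{equation}\label{directions}
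G(X)+V\subset\cl G(X),\quad\text{where}\quad V=\{(-a\cdot s,-b\cdot s,s):s\in\R^m\}.
\end{equation}
It follows that $\cl D=\cl(D+V)$. Put $\tilde F=(f+a\cdot q,\ g+b\cdot q)$. Then
\[
D+V=\big((\tilde F(X)+\Lambda)\times\{0\}\big)+V ,
\]
which is convex because $X$ is a Dines set. This proves (b).

Next assume (b). Let $O\subset\R^m$ be open and convex, with $\cM=q^{-1}(O)$ nonempty. The set $D\cap(\R^2\times O)$ is dense in the convex set $(\cl D)\cap(\R^2\times O)$, and its projection to $\R^2$ is $F(\cM)+\Lambda$. So $F(\cM)+\Lambda$ has convex closure for every $F$. By Lemma \ref{basic}(a),
\begin{equation}\label{slice}
q^{-1}(O)\text{ is an S-set.}
\end{equation}
If $\lambda\ne0$, then $\lambda\cdot q$ is nonconstant, so $\lambda\cdot q-c$ takes both signs for some $c$. By \eqref{slice}, $\{\lambda\cdot q<c\}$ is an S-set. Corollary \ref{sandwich} shows that $\lambda\cdot q$ is not $\delta$-semidefinite. This proves (a).

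Finally, suppose that both conditions hold. By \eqref{directions}, $q(X)$ is dense in $\R^m$. So $\{q_1<0,\dots,q_m<0\}$ is nonempty, and it is an S-set by \eqref{slice}. Taking $s=-(\eta,\dots,\eta)$ in \eqref{directions} and letting $\eta\downarrow0$, we see that it is quadratically dense in $\{q_1\le0,\dots,q_m\le0\}$. Lemma \ref{basic}(b) completes the proof.
\end{proof}

Together with Corollary \ref{sandwich}, the case $m=1$ settles which quadric regions are S-sets.

\begin{corollary}\label{quadric}
Let $q$ be a quadratic function on $X$ that takes both signs. Then $\{q\le0\}$ is an S-set if and only if $q$ is not $\delta$-semidefinite.
\end{corollary}

Separation gives an S-lemma with $m+1$ constraints.

\begin{corollary}\label{many}
Suppose that no nontrivial linear combination of the quadratic functions $q_1,\dots,q_m$ is $\delta$-semidefinite. Let $f,g$ be any quadratic functions such that $g,q_1,\dots,q_m$ are all negative at some common point. Then $f\ge0$ on $\{g\le0,\ q_1\le0,\dots,q_m\le0\}$ if and only if there are $\lambda_0,\dots,\lambda_m\ge0$ with
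\[
f+\lambda_0g+\lambda_1q_1+\dots+\lambda_mq_m\ge0\quad\text{on }X .
\]
\end{corollary}

\begin{proof}
Sufficiency is clear. For necessity, note that constants are $\delta$-semidefinite, so $1,q_1,\dots,q_m$ are independent. By Theorem \ref{extra}, the open set $G(X)+\inte\R^{m+2}_+=\cl D+\inte\R^{m+2}_+$ is convex, and by hypothesis it misses $0$. Hence some nonzero combination of $f,g,q_1,\dots,q_m$ with nonnegative coefficients is nonnegative on $X$. Evaluating it at the common point shows that the coefficient of $f$ is positive.
\end{proof}

Forms that are not $\delta$-semidefinite are known to exist on $\ell_p$ for $1\le p<2$ \cite{KKV}. Here is an explicit family to which Corollary \ref{many} applies.

\begin{example}\label{hadamard}
Let $1\le p<2$ and $m\ge1$. On $\ell_p$, put
\[
q_j(x)=\sum_{k\equiv j\ (\mathrm{mod}\ m)}2^{-k/p'}\langle W_kx^{(k)},x^{(k)}\rangle,\qquad j=1,\dots,m .
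\]
The matrix $W_k$ has norm $1$ from $\ell_1$ to $\ell_\infty$, and norm $2^{k/2}$ on $\ell_2$. By the Riesz--Thorin theorem, its norm from $\ell_p$ to $\ell_{p'}$ is at most $2^{k/p'}$. Thus $|q_j(x)|\le\sum_k\|x^{(k)}\|_p^2\le\|x\|_p^2$.

Suppose that $\lambda\cdot q$ is a difference of two nonnegative forms, with $\lambda_j\ne0$. Their sum $A$ satisfies $|\lambda\cdot q|\le A$. Take $k\equiv j\pmod m$ and $n=2^k$, and sum this inequality over an orthonormal eigenbasis of $W_k$. The eigenvalues are $\pm\sqrt n$, and the right side sums to the trace of $A$ on block $k$. Hence
\[
|\lambda_j|\,n^{3/2-1/p'}\le\sum_{i\in\text{block }k}A(e_i)\le n\|A\| .
\]
Since $1/p'<1/2$, this fails for large $k$. So the hypothesis of Corollary \ref{many} on $q_1,\dots,q_m$ holds.
\end{example}

We can also identify the spaces in which every S-set arises from Theorem \ref{source} by approximation.

\begin{corollary}\label{complete}
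Every quadratic form on $X$ is $\delta$-semidefinite if and only if the S-sets of $X$ are exactly the nonempty sets that are quadratically dense in their closed affine hulls.
\end{corollary}

\begin{proof}
Such sets are always S-sets, by Lemma \ref{basic}(b). Suppose that every form is $\delta$-semidefinite, and let $\cM$ be an S-set with closed affine hull $\cN$. Given $F$, write $F=\tilde F\circ T$ as in Lemma \ref{delta}(b). By Theorem \ref{hilbert}, $\cl T(\cM)$ is affine, so it contains $T(\cN)$. Hence $F(\cN)\subset\cl F(\cM)$.

Conversely, suppose that a form $A$ is not $\delta$-semidefinite. Then it takes both signs, and $\{A\le0\}$ is an S-set by Corollary \ref{quadric}. This set has interior points, so its affine hull is $X$. The map $F=(A,0)$ shows that it is not quadratically dense in $X$.
\end{proof}

By \cite{KKV}, every quadratic form on an infinite-dimensional $L_p(\mu)$ is $\delta$-semidefinite precisely when $p\ge2$. Corollary \ref{complete} therefore describes all S-sets of these spaces. For $1\le p<2$ we have determined neither all S-sets nor the analogue of Theorem \ref{growth}(a). We also do not know whether every Banach space not isomorphic to a Hilbert space contains a nontrivial discrete subgroup that is an S-set.

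\end{document}
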